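# ITERATION, REGULARIZATION AND WELL-POSEDNESS OF FIXED-POINT PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Lemaire's theorem on coupling iteration with Tikhonov regularization is extended, under the usual conditions on the parameters, to Banach spaces that need not be reflexive. If the norm is uniformly Gâteaux differentiable, the coupled scheme for a nonexpansive mapping converges for every anchor iff every nonempty closed convex invariant set contains a fixed point. Well-posedness is sufficient. In each such space, for a concave modulus of conditioning and slowly decreasing parameters, the worst-case error is determined up to constants by the modulus of smoothness. In $L^q$, $1<q<\infty$, suitable parameters give the best order among deterministic methods. In arbitrary Banach spaces, convergence holds if the mapping is smooth enough for its conditioning, and the Hölder threshold is sharp in every nonsmooth space.

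*Keywords:* Banach space, conditioning, fixed point, Halpern iteration, regularization, well-posed.

*AMS subject classification:* 47H09, 47J25, 65J20, 46B20.

## 1 Introduction

Let $P$ be a nonexpansive mapping with fixed-point set $S$, and let $u$ be a point, the anchor. Lemaire [12] couples iteration and regularization in the scheme
$$\|x_n-P((1-r_n)x_{n-1}+r_nu)\|\le\epsilon_n,\qquad 0<r_n\le1,\quad n=1,2,\dots\tag{1}$$
His Proposition 8.1 states that in a Hilbert space $x_n\to\operatorname{proj}_Su$ if $S\ne\emptyset$, $r_n\to0$, $\sum r_n=\infty$, $\epsilon_n/r_n\to0$ and $1/r_n-1/r_{n-1}\to0$.

After a change of variable, (1) is Halpern's iteration ([7, 24, 25]). Its convergence is known for uniformly Gâteaux differentiable norms, given reflexivity or weak compactness together with a fixed-point property ([17, 21, 14] for the regularized solutions, [20, 25] for the passage to the iteration). According to the recent preprint [16], which we do not use, every reflexive space has the fixed-point property. We remove reflexivity and weak compactness, and obtain a necessary and sufficient condition on $P$.

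Error bounds give rates of convergence to the selected solution in Euclidean spaces ([22, 1]), and rates of metastability are known in spaces that are uniformly convex and uniformly smooth ([11]). We know of no earlier result that gives the exact order of the worst-case error of (1) in terms of the conditioning of $P$ and the geometry of the space.

Section 2 collects definitions. Sections 3 to 6 assume a uniformly Gâteaux differentiable norm for their main results. In section 3 we prove a variational principle whose solution is a fixed point, and deduce the convergence of the regularized solutions. Section 4 contains the main equivalence, Proposition 4.1, which includes Lemaire's theorem. In section 5 we estimate the error for a concave modulus of conditioning and slowly varying parameters, with a matching lower bound when the parameters are nonincreasing. Section 6 shows that deterministic methods cannot improve the best resulting order in $L^q$. Section 7 treats sufficiently smooth mappings in arbitrary Banach spaces. General mappings in smooth spaces whose norm is not uniformly Gâteaux differentiable are not covered.

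## 2 Smoothness, well-posedness and conditioning

Throughout, $X$ is a real Banach space of dimension at least two, $C\subset X$ is nonempty, closed and convex, $P:C\to C$ is nonexpansive, and $S:=\operatorname{Fix}P$.

**Smoothness.** For $z\ne0$, let $j(z)$ be a norm-one functional with $\langle z,j(z)\rangle=\|z\|$, and put $j(0):=0$. Thus $j(z)$ is a subgradient of the norm at $z$. The space is *smooth* if this functional is unique for every $z\ne0$. Then $j$ is odd, and norm-to-weak\* continuous away from $0$. Put
$$\rho_v(\tau):=\sup_{\|e\|=1}\frac{\|e+\tau v\|+\|e-\tau v\|}2-1,\qquad \rho_X:=\sup_{\|v\|=1}\rho_v .$$
The norm is *uniformly Gâteaux differentiable* (UG) if $\rho_v(\tau)=o(\tau)$ as $\tau\to0$ for each $v$. The space is *uniformly smooth* if $\rho_X(\tau)=o(\tau)$. Every separable Banach space has an equivalent UG norm ([4]).

Let $\rho$ be $\rho_X$, or $\rho_v$ with $\|v\|=1$. It is convex, $\rho(0)=0$, and $\tau-1\le\rho(\tau)\le\tau$. It is positive for $\tau>0$, since otherwise $b\mapsto\|e+bv\|$ would be affine for $e\notin\mathbb Rv$. So we may define, for $\delta>0$,
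$$\Phi_X(\delta):=\delta/\rho_X^{-1}(\delta),\qquad \Phi_v(\delta):=\delta/\rho_v^{-1}(\delta).$$
Both functions are nondecreasing and satisfy
$$\frac\delta{1+\delta}\le\Phi(\delta)\le1,\qquad \Phi(\lambda\delta)\ge\lambda\Phi(\delta)\quad(0<\lambda\le1).\tag{2}$$
Moreover, $\Phi(0+)=0$ iff $\rho(\tau)=o(\tau)$. We shall use three standard estimates.

**Lemma 2.1** *Let $z\neq0$, $z',v\in X$ and $h,\tau>0$. Then*

(i) $\displaystyle\langle v,j(z)\rangle\le\frac{\|z\|-\|z-hv\|}h+\frac{2\|z\|}h\,\rho_v\Big(\frac h{\|z\|}\Big)$,

(ii) $\displaystyle\langle v,j(z)-j(z')\rangle\le\frac2\tau\Big(\rho_v(\tau)+\frac{\|z-z'\|}{\|z\|}\Big)$,

(iii) *if $\|z-z'\|\le\tau\|z\|/2$, then $\|j(z)-j(z')\|\le4\rho_X(\tau)/\tau$.*

PROOF. (i) Use $h\langle v,j(z)\rangle\le\|z+hv\|-\|z\|$ and the definition of $\rho_v$.

(ii) Take $h=\tau\|z\|$ in (i), and note that $\|z\|-\|z-hv\|\le h\langle v,j(z')\rangle+2\|z-z'\|$.

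(iii) Assume $\|z\|=1$ and put $B(w):=\|w\|-\langle w,j(z)\rangle\ge0$. Then $B(z+k)\le B(z+k)+B(z-k)\le2\rho_X(\|k\|)$. As $j(z')-j(z)$ is a subgradient of $B$ at $z'$, every unit vector $w$ satisfies
$$\tfrac\tau2\langle w,j(z')-j(z)\rangle\le B(z'+\tfrac\tau2w)\le2\rho_X(\tau).\qquad\square$$

**Well-posedness.** We call $P$ *well-posed* if $S\ne\emptyset$ and $d(z_n,S)\to0$ for every bounded sequence in $C$ with $z_n-Pz_n\to0$. The definition in [12] also involves unbounded sequences, so it implies this one.

**Conditioning.** A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. We say that $P$ *has modulus* $\omega$ if $S\ne\emptyset$ and
$$\forall z\in C,\quad d(Pz,S)\le\omega(\|z-Pz\|).$$
This is the $\psi$-conditioning of [12], written with the inverse function. It implies well-posedness. The case $\omega=0$ is that of retractions.

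## 3 Regularization

For $u\in C$ and $0<r\le1$, let $R_ru$ be the fixed point of the contraction $P((1-r)\cdot+ru)$. Put $y(r):=(1-r)R_ru+ru$, so that $Py(r)=R_ru$. For $s\in S$, applying $j(y(r)-s)$ to the identity $y(r)-s=(1-r)(Py(r)-s)+r(u-s)$ gives
$$\|y(r)-s\|\le\langle u-s,j(y(r)-s)\rangle\le\|u-s\|.\tag{3}$$
Hence, if $S\ne\emptyset$,
$$\|u-R_ru\|\le2d(u,S),\qquad\|y(r)-Py(r)\|\le2r\,d(u,S).\tag{4}$$

Consider the following hereditary property, of the kind studied by Bruck [3].

**(F)** *Every nonempty closed convex set $K\subset C$ with $P(K)\subset K$ meets $S$.*

In a Hilbert space, (F) just means $S\neq\emptyset$, because the projection of a fixed point onto $K$ is fixed. The next fact can also be derived from [8].

**Lemma 3.1** *In any Banach space, a well-posed nonexpansive mapping satisfies* (F).

PROOF. Each $R_r$ maps $K$ into $K$. By (3), (4) and well-posedness, $d(R_rz,S)\to0$ as $r\to0$. Starting from $z_0\in K$, choose $z_{k+1}:=R_rz_k$, with $r$ so small that $d(z_{k+1},S)\le2^{-k}$. By (4), $\{z_k\}$ is a Cauchy sequence. Its limit lies in $K\cap S$. □

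The following lemma takes the place of weak compactness. Its proof is the construction of Borwein and Preiss [2], with all centres chosen in $S$ so that the sublevel sets remain invariant.

**Lemma 3.2** *Assume* (F). *Let $\phi:C\to\mathbb R_+$ be continuous and convex, with $\phi\circ P\le\phi$. For every $\eta>0$ there is $s\in S$ such that*
$$\forall z\in C,\quad\phi(s)\le\phi(z)+\eta\|z-s\|.$$

PROOF. Put $\phi_0:=\phi$. Suppose that $\phi_k\ge0$ is continuous and convex, with $\phi_k\circ P\le\phi_k$. Applying (F) to a sublevel set, choose $s_k\in S$ with $\phi_k(s_k)\le\inf_C\phi_k+\eta4^{-k}$. The function
$$\phi_{k+1}:=\phi_k+\eta2^{-k-1}\|\cdot-s_k\|$$
has the same properties, because $s_k$ is fixed. Now
$$\inf\phi_k+\eta2^{-k-1}\|s_{k+1}-s_k\|\le\phi_{k+1}(s_{k+1})\le\phi_{k+1}(s_k)+\eta4^{-k-1}\le\inf\phi_k+2\eta4^{-k}.$$
So $\|s_{k+1}-s_k\|\le4\cdot2^{-k}$, and $s_k$ converges to some $s\in S$. The functions $\phi_k$ converge uniformly on bounded sets to a function $\phi_\infty$, and $\phi_\infty-\phi$ is $\eta$-Lipschitz. Passing to the limit in $\phi_k(s_k)\le\phi_k(z)+\eta4^{-k}$ gives $\phi_\infty(s)\le\phi_\infty(z)$, whence the result. □

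**Proposition 3.1** *Assume that the norm is UG and that* (F) *holds. For every $u\in C$, $R_ru$ converges in norm, as $r\to0$, to the unique $p\in S$ such that*
$$\forall s\in S,\quad\langle u-p,j(s-p)\rangle\le0.\tag{5}$$

PROOF. Let $t_k\to0$ and $z_k:=y(t_k)$. As in [17, 21], we use an asymptotic distance: $\phi(z):=\lim_{\mathcal U}\|z_k-z\|$, where $\mathcal U$ is a free ultrafilter. It is convex and 1-Lipschitz, and $\phi\circ P\le\phi$ by (4).

Let $0<\eta<1$, take $s$ from Lemma 3.2, and put $v:=u-s$. Suppose $\phi(s)>0$. For $0<h\le1$ we have $s+hv\in C$, so (3) and Lemma 2.1 (i) give
$$\phi(s)\le\frac{\phi(s)-\phi(s+hv)}h+\frac{2\phi(s)}h\rho_v\Big(\frac h{\phi(s)}\Big)\le\eta\|v\|+\frac{2\phi(s)}h\rho_v\Big(\frac h{\phi(s)}\Big).$$
Letting $h\to0$, we get $\phi(s)\le\eta\|u-s\|\le\eta(\phi(u)+\phi(s))$. This also holds if $\phi(s)=0$. Hence $\inf_S\phi=0$.

Since $\|s-s'\|\le\phi(s)+\phi(s')$, a minimizing sequence in $S$ is Cauchy. Its limit $p\in S$ satisfies $\phi(p)=0$, so a subsequence of $\{z_k\}$ converges to $p$.

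By (3), $\langle z_k-u,j(z_k-s)\rangle\le0$ for all $s\in S$. Passing to the limit gives (5) for $s\ne p$, and the case $s=p$ is trivial. If $p$ and $p'$ both satisfy (5), adding the two inequalities gives $\|p-p'\|\le0$. Therefore $y(r)\to p$, and $R_ru=Py(r)\to p$. □

We write $Qu:=p$. Adding the inequalities (5) for two anchors shows that $Q$ is nonexpansive. It is the sunny nonexpansive retraction onto $S$, and equals $\operatorname{proj}_S$ in a Hilbert space. Nonexpansive retracts in spaces with a UG norm were studied by Reich [18], and we claim no novelty for the existence of $Q$ when $P$ is a retraction.

## 4 Iteration and regularization

Sequences satisfying (1) are taken in $C$. We use the following hypothesis, which covers those of [12, 24, 25].

**(H)** *$r_n\to0$, $\sum r_n=\infty$, and $\epsilon_n+|r_n-r_{n-1}|$ is the sum of a sequence that is $o(r_n)$ and an absolutely summable sequence.*

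We recall the scalar lemma of [25]. If $a_n,b_n,c_n\ge0$, $\sum r_n=\infty$, $\sum c_n<\infty$ and $a_n\le(1-r_n)a_{n-1}+r_nb_n+c_n$ for large $n$, then $\limsup a_n\le\limsup b_n$.

The *exact sequence* is defined by
$$x_0:=u,\qquad y_n:=(1-r_n)x_{n-1}+r_nu,\qquad x_n:=Py_n.$$
Any other sequence $\{x_n'\}$ satisfying (1) obeys $\|x_n'-x_n\|\le\eta_n$, where
$$\eta_0:=\|x_0'-u\|,\qquad\eta_n:=(1-r_n)\eta_{n-1}+\epsilon_n.$$
Under (H), $\eta_n\to0$. So it suffices to study the exact sequence.

Let $s\in S$ and $D\ge\|u-s\|$. By induction, $\|x_n-s\|\le\|y_n-s\|\le D$. Put $w_n:=\|y_n-y_{n-1}\|$. From
$$y_{n+1}-y_n=(1-r_{n+1})(x_n-x_{n-1})+(r_{n+1}-r_n)(u-x_{n-1})$$
and $y_n-x_{n-1}=r_n(u-x_{n-1})$ we get, for $n\ge2$,
$$w_{n+1}\le(1-r_{n+1})w_n+2D|r_{n+1}-r_n|,\qquad\|y_n-Py_n\|\le2Dr_n+w_n.\tag{6}$$
Thus, in any Banach space, (H) and $S\neq\emptyset$ imply $y_n-Py_n\to0$.

**Proposition 4.1** *Assume that the norm of $X$ is UG and that* (H) *holds. The following are equivalent:*

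(i) *for every $u\in C$, every sequence satisfying* (1) *converges in norm;*

(ii) *for every $u\in C$, $R_ru$ converges in norm as $r\to0$;*

(iii) *$P$ satisfies* (F).

*In that case both limits equal $Qu$. These properties hold whenever $P$ is well-posed.*

PROOF. Assume (i), and take $u$ in a closed convex invariant set $K$. The exact sequence stays in $K$, and its limit is fixed because $r_n\to0$. This proves (iii). Proposition 3.1 shows that (iii) implies (ii).

The implication from (ii) to (i) is essentially that of Shioji and Takahashi [20]; we include a proof. Let $p:=\lim R_ru=\lim y(r)$, which is a fixed point. Put $v:=u-p$ and $a_n:=\|y_n-p\|$. Then
$$a_n\le(1-r_n)a_{n-1}+r_n\langle u-p,j(y_n-p)\rangle\qquad(n\ge2).\tag{7}$$
Applying $j(y_n-y(r))$ to $y_n-y(r)=(1-r)(y_n-Py(r))+r(y_n-u)$ gives
$$r\langle u-y(r),j(y_n-y(r))\rangle\le\|y_n-Py_n\|.$$
Fix $\alpha>0$. If $a_n\ge\alpha$, Lemma 2.1 (ii) yields
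$$\langle v,j(y_n-p)\rangle\le\frac{\|y_n-Py_n\|}r+\|y(r)-p\|+\frac2\tau\Big(\rho_v(\tau)+\frac{\|y(r)-p\|}\alpha\Big).$$
Choose first $\tau$ and then $r$ so that the right side is at most $\alpha$ for all large $n$. By (7), $(a_n-\alpha)_+\le(1-r_n)(a_{n-1}-\alpha)_+$ for these $n$. Hence $\limsup a_n\le\alpha$, and so $x_n\to p$.

The last assertion follows from Lemma 3.1. □

For a Hilbert space and $C=X$, this contains Proposition 8.1 of [12]. For linear $P$, property (F) is the classical criterion for mean ergodicity ([5]).

**Corollary 4.1** *Assume that the norm is UG and that* (H) *holds. Let $T$ be an m-accretive operator on $X$ which is inclusion well-posed: $T^{-1}(0)\ne\emptyset$, and $d(0,Tz_n)\to0$ implies $d(z_n,T^{-1}(0))\to0$. Then, for $\lambda>0$ and $P:=(I+\lambda T)^{-1}$, every sequence satisfying* (1) *converges in norm to the zero $Qu$ of $T$.*

PROOF. Since $(z-Pz)/\lambda\in T(Pz)$, the mapping $P$ is well-posed. □

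The next example shows that (F) does not follow from $S\ne\emptyset$, and that it does not force weak compactness. The space is a variant of the construction of James [9].

**Proposition 4.2** *There are a Banach space with a UG norm and a linear operator $U$ on it, with $\|U\|\le1$, such that $U$ fails* (F) *and $-U$ satisfies* (F). *Moreover, some point lies in no weakly compact set invariant under $-U$.*

PROOF. For a real sequence $a$, let $N_k(a)$ be the supremum, over $n_1\le\dots\le n_k$, of the Euclidean norm of
$$(a_{n_1}-a_{n_2},\dots,a_{n_{k-1}}-a_{n_k},a_{n_k}).$$
Put
$$\|a\|_*^2:=\sup_kN_k(a)^2+\sum_k2^{-k}N_k(a)^2+\sum_n(a_n-a_{n+1})^2.$$
The unit ball of this norm is compact for pointwise convergence. By the bipolar theorem, it is the dual ball of a Banach space $X$ spanned by vectors $e_n$ with $\langle e_n,a\rangle=a_n$.

By Šmulyan's criterion ([4], Theorem II.6.7), the norm of $X$ is UG provided that $a^i-b^i\to0$ pointwise whenever $\|a^i\|_*=\|b^i\|_*=1$ and $\|a^i+b^i\|_*\to2$. We check this, omitting the index $i$.

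Each term $G$ in $\|\cdot\|_*^2$ is the square of a seminorm. So each defect $2G(a)+2G(b)-G(a+b)$ is nonnegative and tends to $0$. The last sum gives $(a-b)_n-(a-b)_{n+1}\to0$, and it remains to treat $a_1-b_1$.

Fix $k$. Choose indices attaining $N_k(a+b)$ up to $o(1)$, and let $A,B\in\mathbb R^k$ be the corresponding vectors for $a,b$. By the parallelogram law, $N_k(a)^2-|A|^2$, $N_k(b)^2-|B|^2$ and $|A-B|$ tend to $0$. Summing coordinates gives $(a-b)_{n_1}\to0$. Prefixing the index $1$ gives $(a_1-a_{n_1})^2\le N_{k+1}(a)^2-|A|^2$, and likewise for $b$. Hence
$$(a_1-b_1)^2\le2\big(N_{k+1}(a)^2-N_k(a)^2+N_{k+1}(b)^2-N_k(b)^2\big)+o(1).$$
Averaging over $k\le m$ gives $\limsup(a_1-b_1)^2\le4/m$ for every $m$, as required.

Define $Ue_n:=e_{n+1}$. The left shift does not increase $\|\cdot\|_*$, so $\|U\|\le1$. Let $K_m$ be the closed convex hull of $\{e_n:n>m\}$. The indicator sequence of $\{n>m\}$ takes the value $1$ on $K_m$ and tends weak\* to $0$. Thus $\bigcap_mK_m=\emptyset$. Since $U^mK_0\subset K_m$, the invariant set $K_0$ contains no fixed point. Also, no subsequence of $\{e_n\}$ has a weak cluster point, which proves the last assertion for the point $e_1$.

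Finally, $\|\sum_{k=1}^{2n}(-1)^ke_{m+k}\|\le\sqrt n$ by the Cauchy–Schwarz inequality. By density, the Cesàro means of even length of $-U$ tend to $0$ at every point. So every nonempty closed convex set invariant under $-U$ contains $0$. □

## 5 Iteration and conditioning

In this section the norm is UG, and the parameters satisfy

**(R)** *$r_n\to0$ and $\limsup|1/r_n-1/r_{n-1}|<1$.*

This is weaker than Lemaire's condition, allows $r_n=2/(n+1)$, and implies (H) for $\epsilon_n=0$. Given a modulus $\omega$ and $D>0$, put
$$\delta_n:=r_n+\omega(Dr_n)/D.$$
Let $E_n$ be the supremum of $\|x_n-Qu\|$ for the exact sequence, taken over all closed convex $C\subset X$, all nonexpansive $P:C\to C$ with modulus $\omega$, and all $u\in C$ with $\|u-Qu\|\le D$. Note that $\|u-Qu\|\le2d(u,S)$. For inexact sequences, add $\eta_n$ to the upper bounds below.

**Proposition 5.1** *Assume that the norm is UG and that* (R) *holds. There are constants $L,\ell>0$, depending only on $\{r_n\}$, such that for all $n\ge1$:*

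(i) $E_n\le LD\,\Phi_X(\delta_n)$;

(ii) *for each $P$ and $u\notin S$ as above, $\|x_n-Qu\|\le LD\sqrt{\Phi_v(\delta_n)}$, where $v:=(u-Qu)/\|u-Qu\|$;*

(iii) *if $\{r_n\}$ is nonincreasing, then $E_n\ge\ell D\,\Phi_X(\delta_n)$.*

PROOF. By scaling, assume $D=1$. Choose $\theta<1$ and $n_0\ge2$ such that $|1/r_n-1/r_{n-1}|\le\theta$ for $n>n_0$. For these $n$,
$$|r_n-r_{n-1}|\le\theta r_nr_{n-1},\qquad r_n\ge(1-\theta r_n)r_{n-1}.\tag{8}$$
Put $m:=\min_{n\le n_0}r_n$, $M:=\max\{2/m,\,2/(1-\theta)\}$ and $L:=2M+4$.

*Proof of* (i) *and* (ii). We first bound the residual, in the manner of [19]. We have $w_n\le2\le Mr_n$ for $2\le n\le n_0$. For $n>n_0$, (6), (8) and induction give
$$w_n\le r_{n-1}\big(M(1-r_n)+2\theta r_n\big)\le Mr_{n-1}(1-\theta r_n)\le Mr_n.$$
So $\|y_n-Py_n\|\le Lr_n/2$, and this is also true for $n=1$. By concavity of $\omega$,
$$d(y_n,S)\le L\delta_n/2.\tag{9}$$

Let $\Psi_n$ denote $\Phi_X(\delta_n)$ in case (i) and $\sqrt{\Phi_v(\delta_n)}$ in case (ii). By (2), (8) and concavity of $\omega$, we have $\Psi_n\ge m/2$ for $n\le n_0$, and $\Psi_n\ge(1-\theta r_n)\Psi_{n-1}$ for $n>n_0$.

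Put $p:=Qu$ and $a_n:=\|y_n-p\|\le1$. We claim that $a_n\le L\Psi_n$. This is clear for $n\le n_0$. Suppose that it first fails at some $n>n_0$. By (9) there is $s\in S$ with
$$\|y_n-s\|/a_n\le\delta_n/(2\Psi_n).$$
Apply Lemma 2.1 to $z=y_n-p$ and $z'=s-p$. In case (i), part (iii) with $\tau=\rho_X^{-1}(\delta_n)$ gives $\|j(z)-j(z')\|\le4\Psi_n$. In case (ii), part (ii) with $\tau=\rho_v^{-1}(\delta_n)$ gives $\langle v,j(z)-j(z')\rangle\le2\Psi_n^2+\Psi_n\le4\Psi_n$. In both cases, (5) yields $\langle u-p,j(y_n-p)\rangle\le4\Psi_n$. By (7),
$$a_n\le\Big(L\frac{1-r_n}{1-\theta r_n}+4r_n\Big)\Psi_n\le\big(L-L(1-\theta)r_n+4r_n\big)\Psi_n\le L\Psi_n,$$
a contradiction. Since $\|x_n-p\|\le a_n$, (i) and (ii) follow.

*Proof of* (iii). Fix $n$, and write $r:=r_n$, $\rho:=\rho_X$ and $t:=\min\{1/2,\rho^{-1}(\delta_n)\}$.

We first find unit vectors $e,v$ with
$$\langle v,j(e)\rangle=0,\qquad\|e+4tv\|-1\ge\rho(t)/2,\tag{10}$$
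by a standard reduction to orthogonal pairs (cf. [6]). Take unit vectors $e,w$ with $\|e+tw\|+\|e-tw\|\ge2+\rho(t)$. Write $w=\lambda e+w'$ with $\lambda:=\langle w,j(e)\rangle$, so that $\|w'\|\le2$. Then
$$e\pm tw=(1\pm t\lambda)(e+w_\pm),\qquad w_\pm:=\pm tw'/(1\pm t\lambda),\qquad\|w_\pm\|\le4t.$$
For one of the two signs, $\|e+w_\pm\|\ge1+\rho(t)/2$. Let $v$ be the direction of that vector $w_\pm$. The convex function $b\mapsto\|e+bv\|$ is minimal at $0$, so (10) follows. Note that $|a|\le\|ae+bv\|$, and hence $|b|\le2\|ae+bv\|$.

Put
$$\gamma:=\min\{1/2,\omega(r)/4\},\qquad\beta:=r+(1-r)\gamma,\qquad\mu:=1-\gamma/\beta.$$
Then $\mu\beta=\beta-\gamma\ge r/2$ and $4\beta\ge\min\{1,\delta_n\}\ge\rho(t)$. On $C:=\{ae+bv:a,b\ge0\}$ define
$$\Pi(ae+bv):=ae+\min\{b,\beta\}v,\qquad Pz:=(1-\mu)\Pi z+\mu\|\Pi z\|e.$$
The vector $\Pi z-\Pi z'$ is a convex combination of $z-z'$ and $\langle z-z',j(e)\rangle e$. So $\Pi$ and $P$ are nonexpansive self mappings of $C$.

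For $z=ae+bv$, let $\nu:=\min\{b/\beta,1\}$. The $v$-coordinate of $Pz$ is $\nu\gamma$, and that of $z-Pz$ is at least $\nu r/2$. Hence $S=\mathbb R_+e$ and
$$d(Pz,S)\le\nu\gamma\le\omega(\nu r/4)\le\omega(\|z-Pz\|).$$
Take $u:=v$. By (5) and (10), $Qu=0$.

For $1\le k\le n$ we have $r_k\ge r$. By induction, the $v$-coordinate of $y_k$ is at least $\beta$, and $x_k=c_ke+\gamma v$, where $c_0:=0$ and
$$c_k=\alpha_k+\mu g(\alpha_k),\qquad\alpha_k:=(1-r_k)c_{k-1},\qquad g(\alpha):=\|\alpha e+\beta v\|-\alpha.$$
The function $g$ is nonnegative and nonincreasing. Put $\xi:=\rho(t)/(16t)\le\beta/(4t)$. For $\alpha\le\xi$, (10) gives
$$\mu g(\alpha)\ge\mu g\Big(\frac\beta{4t}\Big)=\frac{\mu\beta}{4t}(\|e+4tv\|-1)\ge r\xi.$$
Let $d_k:=\min\{c_k,\xi\}$. Considering the cases $\alpha_k\le\xi$ and $\alpha_k>\xi$, and using $r\le r_k$, we get
$$d_k\ge(1-r_k)d_{k-1}+r\xi.$$
With $c:=\min\{1/2,m\}$, it follows that $d_k\ge cr\xi/r_k$ for $1\le k\le n$. This is immediate for $k\le n_0$. For $k>n_0$ it follows by induction from
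$$c(1-r_k)/r_{k-1}+1\ge c(1-r_k)(1/r_k-1)+1\ge c/r_k.$$
Thus $\|x_n-Qu\|\ge c_n\ge c\xi$.

If $t=\rho^{-1}(\delta_n)$, then $\xi=\Phi_X(\delta_n)/16$. Otherwise $t=1/2$, and the inequality $\rho_X(\tau)\ge\sqrt{1+\tau^2}-1$ of [13] gives $\xi\ge1/80\ge\Phi_X(\delta_n)/80$. So we may take $\ell:=c/80$. □

The mapping in (iii) depends on $n$. The bound (ii) tends to $0$ in every space with a UG norm. For $X=L^q[0,1]$, $1<q<\infty$, the function $\rho_X(\tau)$ is of order $\tau^{\min\{q,2\}}$ on $[0,1]$ ([13]). This gives the following result.

**Corollary 5.1** *Let the norm be UG, and let $\{r_n\}$ be nonincreasing and satisfy* (R). *Then $E_n\to0$ iff $X$ is uniformly smooth. If $X=L^q[0,1]$ with $1<q<\infty$, and $\omega(t)=\kappa t^\gamma$ with $\kappa>0$ and $0<\gamma\le1$, then $E_n$ is of exact order*
$$r_n^{\gamma\min\{1/2,\;1-1/q\}}.$$

## 6 Optimality

A *deterministic $n$-step method* is given $C$, $u$, $\omega$ and $D$. It evaluates $P$ at points $z^1,\dots,z^n\in C$ and returns $z^{n+1}\in C$. Each point may depend arbitrarily on the previous answers. We use the resisting oracle technique of [15].

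**Proposition 6.1** *Let $X$ have a UG norm and contain $\ell^q$ isometrically, $1<q<\infty$. Let $\omega$ be a modulus, $D>0$, $n\ge1$, and $\delta:=\min\{1,\,1/n+\omega(D/n)/D\}$. There are $C$ and $u$ such that, for every deterministic $n$-step method, some nonexpansive $P:C\to C$ with modulus $\omega$ satisfies*
$$\|u-Qu\|\le D,\qquad\|z^{n+1}-Qu\|\ge\tfrac18D\,\delta^{1-1/q}.$$

PROOF. By scaling, assume $D=2$. Then $\delta-1/n\le\omega(1/n)$ and $\kappa:=n\delta\ge1$. Rescale the coordinates of $\ell^q$ so that
$$\|z\|^q=|z_0|^q+\kappa^{-1}\sum_{i\ge1}|z_i|^q.$$
Let $C$ be the positive cone and $u:=(1,0,0,\dots)$. For $\beta>0$, define $t$ by
$$1-t=\kappa^{-1}\sum_{k=1}^{2n}(t-k\beta).\tag{11}$$
As $\beta\to0$, $t$ tends to $\delta/(2+\delta)$. Fix $\beta$ so small that $\delta/4+(2n+1)\beta\le t\le\delta$.

Given distinct indices $i_1,\dots,i_{2n}\ge1$, define $z'=Pz$ by
$$c_0:=\min\{z_0,\delta\},\qquad c_k:=\min\{c_{k-1},z_{i_k}+k\beta\},$$
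$$z'_{i_k}:=z_{i_k}+c_{k-1}-c_k,\qquad z'_0:=(1-\kappa^{-1})c_0+\kappa^{-1}c_{2n},$$
leaving the other coordinates unchanged. Then $P$ maps $C$ into $C$.

Step $k$ sorts the pair $(c_{k-1},z_{i_k}+k\beta)$ into $(c_k,z'_{i_k}+k\beta)$, and sorting a pair is nonexpansive for the $q$-norm. Writing $\Delta$ for differences between two inputs, we therefore have
$$|\Delta c_{2n}|^q+\sum_k|\Delta z'_{i_k}|^q\le|\Delta c_0|^q+\sum_k|\Delta z_{i_k}|^q.$$
Also, $|\Delta z_0'|^q\le(1-\kappa^{-1})|\Delta c_0|^q+\kappa^{-1}|\Delta c_{2n}|^q$ and $|\Delta c_0|\le|\Delta z_0|$. So $P$ is nonexpansive. Its fixed-point set is
$$S=\{z\in C:\ z_0\le\delta,\ z_0\le z_{i_k}+k\beta\ \text{for all }k\}.$$

Replacing $z_0'$ by $c_{2n}$ turns $Pz$ into a point of $S$. With $\nu:=(c_0-c_{2n})/\delta\in[0,1]$, we have $z_0-z_0'\ge\nu/n$. Hence
$$d(Pz,S)\le\nu(\delta-1/n)\le\omega(\nu/n)\le\omega(\|z-Pz\|).$$

Define $p\in S$ by $p_0:=t$ and $p_{i_k}:=t-k\beta$, the other coordinates being zero. Let $\sigma(a):=|a|^{q-1}\operatorname{sign}a$. For $s\in S\setminus\{p\}$, the number $\langle u-p,j(s-p)\rangle$ is a positive multiple of
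$$(1-t)\sigma(s_0-t)-\kappa^{-1}\sum_kp_{i_k}\sigma(s_{i_k}-p_{i_k}).$$
This is nonpositive by (11), because $s_{i_k}-p_{i_k}\ge s_0-t$. So $p=Qu$. As $0\in S$, we have $\|u-p\|\le2$.

It remains to choose the indices. When the method presents $z^k$, $k\le n$, choose a new index $i_k$ with $z^k_{i_k}\le\beta$. Then $c_k\le(k+1)\beta$ for this input, so all later steps leave it unchanged. Thus $Pz^k$ is determined by $i_1,\dots,i_k$. Once $z^{n+1}$ is returned, choose $i_{n+1},\dots,i_{2n}$ among the unused indices at which $z^{n+1}$ is at most $\beta$. Then
$$\|z^{n+1}-p\|\ge\frac\delta4\Big(\frac n\kappa\Big)^{1/q}=\frac14\delta^{1-1/q}.\qquad\square$$

The space $L^q[0,1]$ contains $\ell^q$ and $\ell^2$ isometrically. Comparing with Proposition 5.1 (i), we obtain:

**Corollary 6.1** *Let $X=L^q[0,1]$, $1<q<\infty$. For every modulus $\omega$, every $D$ and every $n$, the exact scheme with $r_k=2/(k+1)$ has the least worst-case error among deterministic $n$-step methods, up to a factor depending only on $q$.*

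## 7 Nonsmooth spaces

We now drop all assumptions on the norm, so that spaces such as $L^1$ and $L^\infty$ are allowed. Instead we assume that, for some nondecreasing $\sigma:\mathbb R_+\to\mathbb R_+$,
$$\|P(s+\lambda(y-s))-s-\lambda(Py-s)\|\le\lambda\|y-s\|\,\sigma(\|y-s\|)\tag{12}$$
for all $s\in S$, $y\in C$ and $0\le\lambda\le1$. Integration along segments shows that (12) holds if $P$ has a derivative with modulus of continuity $\sigma$.

The proof below compares the iterates with points on a segment issuing from a fixed point. Related devices occur in the mean ergodic theorem and in Kohlberg's invariant half-lines [10].

**Proposition 7.1** *Let $X$ be any Banach space, and assume* (H). *Let $P$ have modulus $\omega$ and satisfy* (12). *Put $\bar\omega(t):=2t+\omega(t)$, and suppose that*
$$\liminf_{t\to0}\ \bar\omega(t)\,\sigma(\bar\omega(t))/t=0.$$
*Then every sequence satisfying* (1) *converges in norm to a fixed point. In particular, this is so in each of the following cases:*

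(i) *$\sigma(0+)=0$ and $\omega(t)=O(t)$ as $t\to0$;*

(ii) *$\sigma(t)=O(t^\alpha)$ and $\omega(t)=o(t^{1/(1+\alpha)})$ as $t\to0$, for some $0<\alpha\le1$.*

PROOF. Put $M:=2d(u,S)+1$. Fix $0<r\le1$, and let $y:=y(r)$ and $d:=\bar\omega(Mr)$. By (4) there is $s\in S$ with $\|y-s\|\le d$.

For $n$ so large that $r_n\le r$, put $z_n:=s+(r_n/r)(y-s)$. Since $y-Py=r(u-Py)$, (12) gives
$$\|z_n-Pz_n-r_n(u-Py)\|\le r_nd\sigma(d)/r.$$
Also $\|Pz_n-Py\|\le d$. With $\xi(r):=d+d\sigma(d)/r$, we obtain
$$\|z_n-(1-r_n)Pz_n-r_nu\|\le r_n\xi(r).$$
The exact sequence satisfies $y_n=(1-r_n)Py_{n-1}+r_nu$. Hence, for large $n$,
$$\|y_n-z_n\|\le(1-r_n)\|y_{n-1}-z_{n-1}\|+r_n\xi(r)+(d/r)|r_n-r_{n-1}|.$$
Since $z_n\to s$, the scalar lemma gives $\limsup\|y_n-s\|\le\xi(r)$. By hypothesis $\inf_r\xi(r)=0$, so $\{y_n\}$ is a Cauchy sequence. Its limit is fixed, because $y_n-Py_n\to0$, and it is also the limit of $\{x_n\}$. □

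In every nonsmooth space, the little $o$ in (ii) cannot be replaced by $O$, and the conclusion of Proposition 4.1 fails. Oscillations of a similar kind are known for discounted stochastic games ([23]).

**Proposition 7.2** *Let $X$ be nonsmooth, let $0\le\alpha\le1$, and assume* (H). *There are a closed convex set $C$, an anchor $u$ and a nonexpansive $P:C\to C$ for which the exact sequence diverges, and such that:*

(i) *if $\alpha=0$, $P$ is a retraction, hence well-posed;*

(ii) *if $\alpha>0$, $P$ satisfies* (12) *with $\sigma(t)=\kappa t^\alpha$ and has modulus $\kappa t^{1/(1+\alpha)}$, for some $\kappa>0$.*

PROOF. Take a unit vector $e$ with two distinct norming functionals $f,g$. They are linearly independent, so there is $u$ with $f(u)=0$ and $g(u)=1$.

Let $H$ be the set of 1-Lipschitz functions $h:(-\infty,0]\to[0,1]$. It is compact and metrizable for locally uniform convergence. For $h\in H$ and $0\le b\le1$, put
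$$\psi(b):=\int_0^bt^\alpha\,dt,\qquad\chi(b):=\int_0^bt^\alpha h(\ln t)\,dt.$$
On $C:=\{ae+bu:a\in\mathbb R,\ 0\le b\le1\}$ define
$$P(ae+bu):=(a+\chi(b))e+(b-\psi(b))u.$$
For $z,z'\in C$, let $\lambda$ and $\mu$ be the corresponding difference quotients of $\psi$ and $\chi$, taken to be $0$ if $b=b'$. Then $0\le\mu\le\lambda\le1$ and
$$Pz-Pz'=(1-\lambda)(z-z')+(\lambda-\mu)f(z-z')e+\mu g(z-z')e.$$
So $P$ is nonexpansive. We have $S=\mathbb Re$, $d(Pz,S)\le b\|u\|$, and
$$\psi(b)=(g-f)(z-Pz)\le2\|z-Pz\|.$$
For $\alpha=0$, $P$ is a retraction. For $\alpha>0$, the functions $\psi'$ and $\chi'$ are $\alpha$-Hölder, since their derivatives are bounded by $2b^{\alpha-1}$ almost everywhere. This proves (i) and (ii) for every $h$.

Write $y_n=a_ne+b_nu$ and $c_n:=1-a_n-b_n$. The numbers $b_n$ do not depend on $h$, and they tend to $0$ because $y_n-Py_n\to0$. Moreover,
$$a_{n+1}=(1-r_{n+1})(a_n+\chi(b_n)),\qquad c_{n+1}=(1-r_{n+1})(c_n+\psi(b_n)-\chi(b_n)).$$
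If $h=0$ near $-\infty$, then $a_n\to0$. If $h=1$ near $-\infty$, then $c_n\to0$, and so $a_n\to1$. Functions of each kind are dense in $H$, and each $a_n$ is continuous in $h$. Hence, for every $N$, the sets
$$\{h:\ a_n<1/3\text{ for some }n\ge N\},\qquad\{h:\ a_n>2/3\text{ for some }n\ge N\}$$
are open and dense. By Baire's theorem, some $h$ belongs to all of them. For this $h$ the sequence $\{y_n\}$ diverges, and so does $\{x_n\}$. □
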